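# Stability of TCP/IP With Synchronous Route Updates: PSPACE-Hard for Persistent Flows, Undecidable When File Transfers Are Added

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the TCP/IP model of Wang, Li, Low and Doyle, congestion control maximizes utility over the current routes. All sources then move at once to minimum-cost paths, with congestion prices included in the link costs. We study the stability of this loop in directed networks, for α-fair utilities and any positive weight on prices. With persistent flows, deciding global stability is PSPACE-hard, even if the equilibrium is unique and maximizes utility. If six sources of Poisson file transfers with exponential sizes share the network with the persistent flows, stability of the number of transfers is undecidable. Neither the stable nor the unstable networks can be recursively enumerated. Damping changes the answer. If each flow adopts a new route with a sufficiently small positive probability, which depends on the network and its load, then every load strictly inside the multipath capacity region is stable.**

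***Index Terms*—Congestion control, routing, flow-level stability, undecidability.**

## I. Introduction

For fixed routes, TCP and active queue management (AQM) can be viewed as solving a utility maximization problem whose dual variables are congestion prices [13]. Wang, Li, Low and Doyle [20] fed these prices back into minimum-cost routing. They proved that an equilibrium of purely price-based routing maximizes utility over both rates and routes. They also found that it can be unstable, and derived stability conditions for a ring. They asked for conditions in general networks, and noted that their model leaves out randomness and flows of finite duration.

There is reason to hope for a simple answer. With fixed routes, Poisson arrivals and exponential file sizes, an α-fair network is stable whenever the load on each link is below its capacity [2]. We show that no criterion of this kind survives when routing responds to prices as in [20].

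### A. Summary

We fix an α-fair utility and any positive weight on prices. As in [20], TCP converges instantly and routes are updated synchronously.

With persistent flows only, TCP/IP can iterate any Boolean map that fixes zero, taking three route updates per iteration (Section III). Deciding global stability is therefore PSPACE-hard. This holds in acyclic networks with a unique, utility-maximizing equilibrium, so the difficulty does not come from a duality gap.

Our main result concerns networks that carry file transfers alongside persistent flows (Section IV). From a counter machine we construct a network with six transfer sources. If the machine does not halt, the network is stable from every initial state. If it halts, then from a specified initial routing the backlog tends to infinity almost surely. A second network has the opposite behavior. Hence every sufficient condition for stability that has machine-checkable certificates misses some stable network.

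The main obstacle is noise. Routing can neither stop arrivals nor command a departure, so a queue cannot hold an exact count. We store the counters in ratios of backlogs, and enlarge the backlogs fast enough that the errors of an infinite computation are summable. The computation is then repeated at different scales, and its outcome decides whether the backlog doubles or drains.

Finally, we let each flow follow a route update only with probability $\nu$ (Section V). For small enough $\nu>0$, stability follows from strict feasibility of a multicommodity flow problem, although each flow uses one path at a time.

### B. Related Work

Oscillation of shortest-path routing was analyzed in [1]. The model of [20] was developed further in [9], which compares timescales, and in [18], which uses delay-sensitive utilities. To our knowledge, the complexity of its stability problem has not been determined. PSPACE-completeness is known for BGP convergence [5] and for general historyless dynamics [11], and BGP policies can implement logic circuits [4]. Those constructions program the preferences of the nodes. Here all flows have the same utility and all sources minimize the same link costs.

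The closest undecidability results are due to Gamarnik [7], for constrained random walks, and to Gamarnik and Katz [8], for buffer-priority queueing networks. Their reductions simulate counter machines with deterministic transitions. In our model, Poisson arrivals and exponential sizes are imposed. We borrow the geometric encoding of counters from the theory of hybrid systems [10]. The idea of making error probabilities summable appears in work on stochastic reaction networks [19].

Key and Massoulié [14] studied flow-level stability under coordinated multipath congestion control. Key, Massoulié and Towsley [12] showed that path reselection can maximize welfare. Our damped update is a Frank–Wolfe step, and slow adaptation is a known remedy for stale routing information [6]. Section V adds a stochastic stability proof that allows discontinuous and nonunique prices.

## II. Model

Links are indexed by $l$ and paths by $r$. The letter $K$ denotes a positive constant whose value may change from one occurrence to the next.

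### A. Network

A network is a directed graph with link capacities $c_l>0$, static link costs $\tau_l>0$, and finitely many sources. Each source has an origin and a destination, and may use *every* simple path between them.

A *persistent source* has exactly one flow at all times. A *transfer source* $i$ receives flows as a Poisson process of rate $\lambda_i>0$. Each such flow leaves after sending a file whose size is exponential with mean 1. All arrivals and sizes are independent.

### B. TCP-AQM/IP

Fix $\alpha>0$. Every flow has utility $U(x)=x^{1-\alpha}/(1-\alpha)$, or $\log x$ if $\alpha=1$. Suppose $n_r$ flows use path $r$. At every instant, TCP-AQM produces per-flow rates $x_r$ that maximize aggregate utility, and prices $p_l\ge0$. These satisfy

$$x_r^{-\alpha}=q_r:=\sum_{l\in r}p_l\qquad\text{if } n_r>0, \tag{1}$$

$$\sum_{r\ni l}n_rx_r\le c_l,\qquad\text{with equality if } p_l>0. \tag{2}$$

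Fix $a>0$ and $b\ge0$. Period $t$ is the interval $[t,t+1)$. At its end, each source selects a path that minimizes

$$\sum_{l\in r}(ap_l+b\tau_l) \tag{3}$$

at the current prices. All its flows use that path in the next period. Without transfer sources, this is the model of [20]. Setting $a=0$ instead gives *static routing*.

Prices and minimum-cost paths need not be unique. All our statements hold for every nonanticipating way of choosing them.

*Definition 1:* In a network of persistent sources, an equilibrium routing is *globally stable* if every trajectory, from every initial routing, eventually remains at it.

*Definition 2:* A network with transfer sources is *stable* if, from every initial state, the expected time until a later update at which no transfer is in progress is finite. It is *divergent* if, from some initial routing and with no initial transfers, the number of transfers tends to infinity almost surely.

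A divergent network is not stable.

## III. Stability With Persistent Flows

### A. Main Result

*Theorem 3:* Fix $\alpha>0$, $a>0$ and $b\ge0$. Deciding whether a given equilibrium is globally stable is PSPACE-hard. This holds even for acyclic networks with polynomially bounded integer capacities in which the equilibrium is unique and maximizes utility. If $\alpha,a,b$ are rational, the problem is PSPACE-complete.

The construction exploits the fact that a source chooses a path before its own traffic affects that path's price. A small price difference can thus move a source off a very large link, and many other sources can observe the vacancy.

### B. Gate Networks

Let $F:\{0,1\}^J\to\{0,1\}^J$ satisfy $F(0)=0$. Suppose each component $F_i$ is given as a disjunction of *terms*, each a conjunction of literals in distinct variables. Index all the terms by $k$.

There is a *main gate* $z_i$ for each variable $i$. There are two *copy gates* $A_{ki}$ and $B_{ki}$ for each term $k$ and each variable $i$. Every gate $g$ is a persistent source and owns three links:

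- $\mathrm{home}(g)$, of capacity $C$;
- $\mathrm{toll}(g)$, of capacity $2C$;
- $\mathrm{throttle}(g)$, of capacity 1 for a main gate and 2 for a copy gate.

Each toll link also has a *keeper*, a persistent source whose path consists of that link. Home and toll links are *wide*. Links of capacity at most 102 are *narrow*. The large integer $C$ is chosen below.

The *home path* of $g$ consists of $\mathrm{home}(g)$. An *away path* of $g$ traverses some *tested links*, then $\mathrm{throttle}(g)$, then $\mathrm{toll}(g)$. The away paths are as follows.

1. $A_{ki}$ has one, which tests $\mathrm{home}(z_i)$.
2. $B_{ki}$ has one, which tests $\mathrm{home}(A_{ki})$.
3. A main gate has one for each term $k$ of its component of $F$. It first tests $\mathrm{throttle}(A_{k1}),\dots,\mathrm{throttle}(A_{kJ})$. Then, in increasing order of $i$, it tests $\mathrm{home}(B_{ki})$ if variable $i$ occurs positively in the term, and $\mathrm{throttle}(B_{ki})$ if it occurs negatively.

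To form a graph, give each of these links its own endpoints and each source its own origin and destination. Join consecutive elements of each listed path by a *connector* of capacity $3C$. Connectors are never saturated, so their prices are zero.

The graph is acyclic, because connectors respect the following order: home links of main gates, home links of $A$-gates, throttles of $A$-gates by increasing $i$, home links and throttles of $B$-gates by increasing $i$, throttles of main gates, and tolls.

We must account for unlisted paths. A path that has entered the tested links of a term can only follow that term's path, or leave for the destination of the current link's owner or of its keeper. A term tests at most one link of each gate, and it tests $A$-gates before $B$-gates. Hence copy gates and keepers have only their listed paths.

A main gate $z_i$ has additional paths, which start with $\mathrm{home}(z_i)$ and then join one of its own away paths. These still contain its throttle and toll. We call a gate *away* whenever it is not on its home path.

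Put $\theta=2^{-\alpha}$ and $\epsilon=\min\{\theta,1-\theta\}/3$. Measure prices in units of $C^{-\alpha}$ and costs in units of $aC^{-\alpha}$. Take $C=\gamma S_0$, where $S_0$ is the number of sources and $\gamma$ is a large integer depending only on $\alpha$. Give all links a common rational static cost, small enough that the static part of (3) is at most $\epsilon/2$ on every path. This construction takes polynomial time.

### C. Proofs

*Lemma 4:* Under every routing:

1. each toll has price in $[\theta,\theta+\epsilon]$;
2. $\mathrm{home}(g)$ has price in $[1,1+\epsilon]$ if $g$ is home, and price 0 otherwise;
3. the throttle of a copy gate has price at least 1 if that gate is away, and price 0 otherwise.

A gate is away in period $t+1$ if and only if, in period $t$, it is home and one of its listed away paths has price 0 on all tested links.

*Proof:* Call a keeper, or a gate at home, the *resident* of its wide link. Every other source crosses a narrow link. Nonresidents therefore put at most $102S_0=102C/\gamma$ on any wide link.

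A wide link without a resident is unsaturated and has price 0. If it has a resident, it is the only link on the resident's path that can have a positive price. By (1) it is saturated, and its price is the resident's rate to the power $-\alpha$. That rate is within $102C/\gamma$ of the capacity. This proves the first two claims for large $\gamma$.

A tested narrow link has capacity at least 2. Its only possible user besides the owner is one main gate, whose rate is at most 1. So its price is 0 when the owner is absent. When the owner is present, the owner's rate is at most 102, and its path price is at least $(C/102)^\alpha$. That path has no other narrow link and at most two wide links. The third claim follows.

Now compare costs. If $g$ is away, its home path costs at most $\epsilon$ and every other path costs at least $\theta$. So it returns home.

If $g$ is home, its throttle has price 0 and its home path has cost in $[1,1+2\epsilon]$. An away path whose tested links all have price 0 costs at most $\theta+2\epsilon<1$. Every remaining path, including the unlisted ones, costs at least $1+\theta>1+2\epsilon$. □

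Write $g(t)=1$ if $g$ is away in period $t$, and $g(t)=0$ otherwise. Let $z(t)=(z_1(t),\dots,z_J(t))$.

*Lemma 5:* From every initial routing, for all $t\ge4$,

$$z(t+3)=F(z(t)),\qquad\text{and}\qquad z(t)\ne0\ \Rightarrow\ z(t+1)=z(t+2)=0. \tag{4}$$

Moreover, $A_{ki}(t)=z_i(t-1)$ and $B_{ki}(t)=z_i(t-2)$ for $t\ge3$. If initially $B_{ki}(0)=s_i$ for all $k,i$ and all other gates are home, then $z(1)=F(s)$ and (4) holds for all $t\ge1$.

*Proof:* No gate is away in two consecutive periods. Thus, for $t\ge1$, $z_i(t)=1$ implies $z_i(t-1)=0$ and hence $A_{ki}(t)=0$. Lemma 4 then gives $A_{ki}(t+1)=z_i(t)$. In the same way $B_{ki}(t+1)=A_{ki}(t)$. Consequently, for $t\ge3$,

$$z_i(t+1)=(1-z_i(t))\;\mathbf 1\{z(t-1)=0\}\;F_i(z(t-2)). \tag{5}$$

Let $t\ge4$. If $z(t)=0$, then $z(t+3)=0$ because $F(0)=0$. If $z(t)\neq0$, then (5) forces $z(t-2)=0$, so $z(t+1)=0$. The indicator in (5) gives $z(t+2)=0$, and one more application gives $z(t+3)=F(z(t))$.

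For the special initial routing, the same identities hold from the start if we set $z(-2)=s$ and $z(-1)=0$. □

*Proof of Theorem 3:* Take a deterministic polynomial-space machine and an input. Encode configurations by bit strings $y$ so that each bit of the next configuration, $\mathrm{next}(y)$, depends on a bounded number of bits. Let halting configurations be fixed, let one bit indicate acceptance, and let $y_0$ be the initial configuration.

Add a binary counter $u$ of polynomial length whose largest value $u_{\max}$ exceeds the running time by at least 2. Define

$$F(u,y)=\begin{cases}(u-1,\mathrm{next}(y)),&u\ge2,\\ (u_{\max},y_0),&u=1\text{ and the accept bit of } y \text{ is set},\\ 0,&\text{otherwise.}\end{cases}$$

A bit of $u-1$ differs from that of $u$ exactly when all lower bits are zero. Each component of $F$ therefore has a disjunctive form of polynomial size.

If the machine accepts, $(u_{\max},y_0)$ lies on a nonzero cycle. If it rejects, every orbit uses the second case at most once and then reaches 0.

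In the gate network for $F$, the routing with all gates at home is an equilibrium. It is the only one, since no gate can remain away. It gives each gate rate $C$ and each keeper rate $2C$, the most that any single path allows, so it maximizes utility. By Lemma 5, it is globally stable exactly when the machine rejects. This proves hardness.

For rational parameters, the assertion that one routing can follow another is an existential sentence over the reals. It consists of (1), (2) and shortest-path potentials, and can be decided in polynomial space [3]. Global stability fails exactly when some routing other than the given equilibrium can return to itself. Such a cycle can be guessed in polynomial space, so membership follows from Savitch's theorem. □

## IV. Stability With File Transfers

### A. Main Result

A two-counter machine is a finite program that increments counters, tests them for zero, and decrements nonzero counters. Whether it halts from zero counters is undecidable [17].

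*Theorem 6:* Fix $\alpha>0$, $a>0$ and $b\ge0$. There is an algorithm that maps a two-counter machine $\mathcal M$ to acyclic networks $\mathcal N^+$ and $\mathcal N^-$ with the following properties.

1. Each has integer capacities, finitely many persistent sources, and six transfer sources with arrival rate 100.
2. Each is stable under static routing.
3. If $\mathcal M$ halts, then $\mathcal N^+$ is divergent and $\mathcal N^-$ is stable.
4. If $\mathcal M$ does not halt, then $\mathcal N^+$ is stable and $\mathcal N^-$ is divergent.

Hence stability is undecidable, and neither the stable nor the unstable networks form a recursively enumerable set.

We first show that gates can control six queues. We then give the control program and analyze it.

### B. Controlled Queues

Consider six queues, each with Poisson arrivals of rate 100 and exponential service. Group the periods into *steps* of three. To give a queue *drift* $v\in\{-4,\dots,32\}$ in a step means to serve it at rates $98-v$, 101 and 101 in the three periods. Arrivals minus potential services then have mean $v$ over the step.

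A *controller* is a finite automaton $s_{k+1}=\delta(s_k,e_k)$, where $e_k$ is the set of queues that are empty at the start of step $k$. The six drifts in step $k+1$ are a function of $s_k$.

*Lemma 7:* For every controller one can construct a network with properties 1 and 2 of Theorem 6 that behaves as follows. From any initial state, after a bounded number of periods, the six backlogs either follow the controller forever, from one of its states, or are served at rate 101 forever. For each controller state, some initial routing starts the controller there.

*Proof:* Use one bit for each controller state, an *output bit* $(j,v)$ for each queue $j$ and drift $v$, and two *input bits* for each queue. A bit vector is *valid* if exactly one state bit is set and the output bits that are set are exactly that state's drifts. Queue $j$ is read as empty if both its input bits are set.

Let $F$ map invalid vectors to 0. On a valid vector, let it produce the state and output bits of the next controller state, and set every input bit. Build the gate network for $F$, with one extra family of copy gates $A_{0i},B_{0i}$ that no term tests.

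Give transfer source $j$ a toll link with a keeper, and the following paths.

- Two *default paths* each consist of a link $D_{j1}$ or $D_{j2}$, of capacity 101, followed by the toll.
- For each $v$, a *special path* consists of $\mathrm{home}(B_{0,(j,v)})$ followed by a private link of capacity $98-v$. Double the static cost of this private link.

Finally, append $D_{jc}$ to the tested links of every away path of the main gate for input bit $(j,c)$. That bit can now be set only if $D_{jc}$ has price 0.

The graph remains acyclic and gains no new kind of unlisted path. Each transfer path has one narrow link and one wide link. Only one main gate uses $D_{jc}$. The proof of Lemma 4 therefore still applies. It also shows that a transfer source with at least one flow saturates its narrow link and gives it price at least 1, and that its narrow links otherwise have price 0. Lemma 5 holds with the additional condition on the input bits.

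At least one default path of source $j$ always costs at most $\theta+2\epsilon$. If all gates $B_{0,(j,v)}$ are home, every special path costs at least 1, so the source selects a default path. If the source is on a default path and exactly one of these gates is away, the corresponding special path costs at most $\epsilon$ and is selected.

Suppose $t\ge5$ and $z(t)$ is valid. By Lemma 5, each transfer source uses a default path in period $t+2$. It uses the special path named by $z(t)$ in period $t+3$, and default paths in periods $t+4$ and $t+5$. All main gates are home in these three default periods, so the source has its narrow link to itself.

The step starting at $t+3$ thus has the prescribed drifts. The input bits of $z(t+3)$ record exactly which queues are empty at time $t+3$. So $z(t+3)$ is valid, and the backlogs follow the controller.

If none of $z(5),z(6),z(7)$ is valid, all gates are soon home forever, and only default paths are used. The special initial routing of Lemma 5, with transfer sources on default paths, starts the controller in any desired state. Static routing keeps the gates at home and uses default paths, which is stable because $100<101$. □

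We program the controller with two instructions. Queues that are not mentioned have drift 0.

- $\mathrm{RUN}(v)$ applies the drift vector $v$ until *some* queue with negative drift is empty at the start of a step. The controller learns which queues were empty.
- $\mathrm{CLEAR}(Q)$ gives drift $-1$ to each queue in the set $Q$ until *all* of them are empty at the start of the same step.

Because of the controller's delay, each instruction stays in force for that step and the next. Programs on disjoint sets of queues can run in parallel, using a product automaton. From now on, time is measured in steps. The next lemma is proved in the Appendix.

*Lemma 8:* Let $S\ge1$, and let $\sigma$ be the duration of an instruction that starts from backlogs $n$.

1. If the queues with negative drift hold at most $S$ in total, then $\Pr\{\sigma>K(S+t)\}\le Ke^{-t}$ for all $t\ge0$. With probability at least $1-K/S$, each queue with drift 0 stays within $KS^{0.6}$ of its initial value.
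2. For $\mathrm{RUN}(v)$, put $\sigma_0=\min\{n_j/|v_j|:v_j<0\}$, and suppose $\sigma_0\le S$. With probability at least $1-K/S$, we have $|\sigma-\sigma_0|\le KS^{0.6}$, and the backlogs stay within $KS^{0.6}$ of $n+\min\{t,\sigma_0\}v$ for $t\le\sigma$.

### C. The Program

Name the queues $Y,Z,X_0,X_1,X_2,W$. The last four simulate $\mathcal M$, with value $\kappa_i$ of counter $i$ represented by $X_i\approx2^{-\kappa_i}X_0$. The queue $W$ is scratch space. We use two operations.

- *Multiply $X_i$ by $\mu\in\{8,16,32\}$.* Execute $\mathrm{RUN}(X_i{:}\,{-1},\,W{:}\,1)$ and then $\mathrm{RUN}(W{:}\,{-1},\,X_i{:}\,\mu)$.
- *Test counter $i$.* Execute $\mathrm{RUN}(X_0{:}\,{-4},\,X_i{:}\,{-3},\,W{:}\,1)$, and report zero if $X_0$ was seen empty. Then restore the values by $\mathrm{RUN}(W{:}\,{-1},\,X_0{:}\,4,\,X_i{:}\,3)$.

The *simulation* begins with

$$\mathrm{CLEAR}(X_1,X_2,W);\quad \mathrm{RUN}(X_0{:}\,{-1},\,W{:}\,1);\quad \mathrm{RUN}(W{:}\,{-1},\,X_0{:}\,1,\,X_1{:}\,1,\,X_2{:}\,1).$$

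For each move of $\mathcal M$, it performs the required test, if any, and multiplies $X_0$ by 16. It multiplies each of $X_1,X_2$ by 8, 16 or 32, according as that counter is incremented, unchanged or decremented. On reaching the halting instruction, it raises a *flag* and gives its four queues drift 0.

The controller repeats the following *round*, starting each time with the flag lowered.

1. Execute $\mathrm{RUN}(Y{:}\,{-1},\,Z{:}\,1)$.
2. Execute $\mathrm{RUN}(Z{:}\,{-1},\,Y{:}\,2)$. In parallel, start the simulation afresh, and abandon it when this instruction ends.
3. Either *keep* $Y$, by executing CLEAR on the other five queues, or *discard* it, by executing CLEAR on all six.

The controller of $\mathcal N^+$ keeps $Y$ if and only if the flag is raised. That of $\mathcal N^-$ keeps $Y$ if and only if it is not. The networks are then given by Lemma 7.

Stage 1 puts the noise to use. If it lasts $N$ steps, random fluctuation leaves about $\sqrt N$ flows in $X_0$. This is large enough for accurate arithmetic, yet small enough that any fixed computation ends within stage 2 when $N$ is large.

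### D. Proofs

*Lemma 9:* There is an $N_0$, depending on $\mathcal M$, with the following property. Suppose a round starts with $Y=N\ge N_0$ and at most $\sqrt N$ flows in each other queue. Then, with probability at least $1-KN^{-0.1}$:

1. the flag is raised if and only if $\mathcal M$ halts;
2. if $Y$ is kept, the total backlog stays above $N/2$ throughout the round, and the next round starts with $Y\ge3N/2$ and at most $\sqrt N$ flows in each other queue.

*Proof:*

*Step 1: Initial scale.* We discard events of total probability at most $KN^{-0.1}$. By Lemma 8, stage 1 lasts $N\pm KN^{0.6}$ steps. It leaves $Z=N\pm KN^{0.6}$, and at most $KN^{0.6}$ flows in each other queue.

The arrivals minus potential services of $X_0$ in successive steps are independent and identically distributed, with mean zero and finite positive variance. They are independent of $Y$, and hence of the duration of stage 1. The final value of $X_0$ is at least the sum of the last $j$ of them, for every $j$.

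For such a random walk, the probability of staying below $x\ge1$ for $m$ steps is at most $Kx/\sqrt m$ [15, Ch. 5]. Thus $X_0\ge N^{0.4}$ except with probability $KN^{-0.1}$.

The opening CLEAR of the simulation changes $X_0$ by at most $KN^{0.36}$. Its resulting value $u_0$ therefore satisfies

$$N^{0.4}/2\le u_0\le KN^{0.6}. \tag{6}$$

The cleared queues contain only arrivals from the last two steps. After the next two instructions, $X_0,X_1,X_2$ all equal $u_0\pm Ku_0^{0.6}$, and $W\le Ku_0^{0.6}$.

*Step 2: Accuracy.* Consider the simulation as if it were never abandoned, and put $u_t=16^tu_0$. We claim that after $t$ moves it is at the correct instruction, $W\le Ku_t^{0.6}$, and

$$X_0=u_t(1+\epsilon_0),\qquad X_i=2^{-\kappa_i}u_t(1+\epsilon_i)\quad(i=1,2), \tag{7}$$

where the $\kappa_i$ are the true counter values and all $|\epsilon_j|\le1/100$.

Assume this after $t$ moves. The next move uses at most eight RUN instructions, each with $\sigma_0\le Ku_t$. Except with probability $K/u_t$, each follows its linear trajectory to within $Ku_t^{0.6}$.

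In a test with $\kappa_i=0$, queue $X_i$ then stays above $u_t/5$. In a test with $\kappa_i\ge1$, queue $X_0$ stays above $u_t/5$. So the test is correct. The move performs the intended multiplications with additive error $Ku_t^{0.6}$, and its last instruction restores the bound on $W$.

Since $\kappa_i\le t$, the nominal values in (7) are at least $8^tu_0$. Each $\epsilon_j$ therefore changes by at most

$$K\,\frac{(16^tu_0)^{0.6}}{8^tu_0}\le Ku_0^{-0.4}(2/3)^t.$$

For large $N$, the sum of these changes over *all* $t$, together with the initial error, is below $1/100$. This proves the claim for the entire computation, except with probability $\sum_tK/u_t\le KN^{-0.4}$.

*Step 3: Outcome.* If $\mathcal M$ does not halt, the flag is never raised. If it halts after $t_0$ moves, then by (6) the simulation takes at most $K16^{t_0}N^{0.6}$ steps. Stage 2 lasts $N\pm KN^{0.6}$ steps, which is longer when $N\ge N_0$. This proves the first assertion.

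During stages 1 and 2 we have $Y+Z\ge N-KN^{0.6}$, and afterwards $Y=2N\pm KN^{0.6}$. Counting arrivals shows that the total backlog is then at most $KN$, except with probability $K/N$. If $Y$ is kept, Lemma 8 shows that stage 3 changes it by at most $KN^{0.6}$. The other queues end with only the arrivals of two steps. The second assertion follows. □

*Proof of Theorem 6:* Properties 1 and 2 come from Lemma 7. Call the instant at which stage 3 sees its queues empty a *checkpoint*, and let $N_k$ be the value of $Y$ at the $k$th checkpoint.

By Lemma 8, an instruction that starts with total backlog $S$ has a duration with second moment at most $K(S+1)^2$. By Wald's identities, the same bound holds for the arrivals during it. A round has three stages. Hence, from any controller state with backlog $S$, both the time to the next checkpoint and the backlog there have second moment at most $K(S+1)^2$.

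*Divergence.* Suppose that the correct flag leads to keeping $Y$. This is the case for $\mathcal N^+$ if $\mathcal M$ halts, and for $\mathcal N^-$ if it does not. Choose $N^*\ge N_0$ so that

$$\sum_{j\ge0}K\big((3/2)^jN^*\big)^{-0.1}\le\tfrac12 .$$

By Lemma 9, if a round starts with $Y\ge N^*$ and the other queues empty, the backlog tends to infinity with probability at least $1/2$.

After any checkpoint, such a round starts with probability bounded away from zero. It suffices that the next two steps bring $N^*$ arrivals to $Y$, no other arrivals, and no potential services. The conditional probability of divergence is thus bounded away from zero at every checkpoint. Once the controller has been started, there are infinitely many checkpoints. Lévy's zero–one law gives divergence almost surely.

*Stability.* Suppose that the correct flag leads to discarding $Y$, and let $N_k=N$ be large. Except with probability $K/N$, the next round satisfies the hypothesis of Lemma 9 with $Y\ge N/2$. Hence $N_{k+1}=0$ except with probability $KN^{-0.1}$. The Cauchy–Schwarz inequality gives

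$$\mathbb E[N_{k+1}\mid\text{past}]\le KN^{0.95}\le N/2 .$$

For all $N$, both this expectation and the expected time to the next checkpoint are at most $K(N+1)$. By Foster's criterion [16], checkpoints with bounded backlog are reached in finite expected time and recur at bounded expected intervals.

From each such checkpoint, all queues are empty at the next update with probability bounded away from zero. So the network empties in finite expected time from every controller state. By Lemma 7, an arbitrary initial state leads within a bounded time either to a controller state or to six stable M/M/1 queues. The network is therefore stable.

Finally, an enumeration of the stable networks would enumerate the nonhalting machines through $\mathcal N^+$. An enumeration of the unstable ones would do so through $\mathcal N^-$. Both are impossible. □

## V. Damped Route Updates

### A. Main Result

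We now change one feature of the model. Each source still selects a path by (3), and new flows take the most recently selected path. A flow in progress, however, moves to that path only with probability $\nu$ at each update, independently of everything else. Section II is the case $\nu=1$.

Let $\rho$ be the least number such that the rates $\lambda_i$ can be routed, with splitting, so that each link $l$ carries at most $\rho c_l$. No routing policy can carry the load if $\rho>1$.

*Theorem 10:* Let $\alpha>0$, $a>0$ and $b\ge0$. For every network with $\rho<1$ there is a $\nu_0>0$ such that the network is stable for all $0<\nu\le\nu_0$.

### B. Proof

In this proof, constants may depend on the network, the arrival rates and $\alpha$, but not on $\nu$. Paths of different sources are regarded as distinct.

*Step 1: Normalized states.* Let $m\ge0$ assign total mass 1 to the paths of the transfer sources. Let $p$ satisfy (1) and (2) with $n=m$. Put $\Lambda_r=m_rx_r$, with $\Lambda_r=0$ if $m_r=0$. For source $i$, let $M_i$ be its total mass, $\Lambda_i$ its total rate, and $q_i$ its least path price. Define

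$$G=\sum_lp_lc_l=\sum_r\Lambda_rq_r,\qquad \Gamma=\sum_i\sum_{r\in i}\Lambda_r(q_r-q_i).$$

The link with the highest price is saturated, so some path through it has $\Lambda_r\ge1/K$. Since $q_r=(m_r/\Lambda_r)^\alpha$, all prices are at most $K$. The path with the largest mass has price at least $1/K$. Thus $x_r\ge1/K$, $1/K\le G\le K$, and $0\le\Gamma\le G$.

*Step 2: A small gap gives negative drift.* We show that

$$\psi(m):=\sum_i(M_i/\lambda_i)^\alpha(\lambda_i-\Lambda_i)\le-(1-\rho)G+K\Gamma^{\alpha/(1+\alpha)}. \tag{8}$$

For $M_i>0$, put $\bar q_i=(M_i/\Lambda_i)^\alpha\ge q_i$ and $y_i=\Lambda_i/\lambda_i$. Since $y^\alpha(1-y)\le1-y$ for all $y>0$, the $i$th term of $\psi$ is at most

$$q_i(\lambda_i-\Lambda_i)+\lambda_i(\bar q_i-q_i)\,y_i^\alpha(1-y_i)^+. \tag{9}$$

Convexity of $x^{-\alpha}$ gives $M_i\bar q_i\le\sum_{r\in i}m_rq_r$, and hence $M_i(\bar q_i-q_i)\le K\Gamma$. The last term of (9) is therefore at most

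$$K\min\{\Gamma/M_i,\;M_i^\alpha\}\le K\Gamma^{\alpha/(1+\alpha)}.$$

If $M_i=0$, the $i$th term of $\psi$ is $0\le q_i\lambda_i$. Summing over $i$, and using $\sum_iq_i\lambda_i\le\rho G$ and $\sum_iq_i\Lambda_i=G-\Gamma$, gives (8).

*Step 3: The gap is small on average.* Consider the recursion

$$m_r(t+1)=(1-\nu)m_r(t)+\nu M_i\,\mathbf 1\{r=r_i(t)\},\qquad r\in i, \tag{10}$$

where the $r_i(t)$ have least price under some price vector for $m(t)$. Let $\Gamma(t)$ be the corresponding gap. Take $\nu\le1/8$, $\eta=\nu^{1/3}$ and $T=\lceil\nu^{-2}\rceil$. Call an update *bad* if some source with $M_i>0$ selects a path whose share $m_r/M_i$ is below $\eta$.

For a fixed path, $\min\{m_r/M_i,2\eta\}$ falls by at most $2\eta\nu$ at any update. It rises by at least $\nu/2$ whenever the path is selected with share below $\eta$. Summing over paths, at most $K(\eta T+\eta/\nu)\le K\eta T$ of the first $T$ updates are bad.

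Let $V(m)$ be the maximum of $\sum_rm_rU(\Lambda_r/m_r)$ over feasible path rates. It is bounded by Step 1. It is concave because the objective is jointly concave in $(m,\Lambda)$. Hence no update (10) lowers $V$ by more than $K\nu$.

At an update that is not bad, each $m_r$ changes by a relative amount of at most $\nu/\eta\le1/2$. Keeping the old path rates gives a lower bound on the new value of $V$. At fixed $\Lambda_r$, the first derivative of $m_rU(\Lambda_r/m_r)$ in $m_r$ is $\phi(q_r)$, where $\phi(q)=\max_x\{U(x)-qx\}$. The second derivative is $-\alpha\Lambda_rq_r/m_r^2$. Taylor's theorem gives

$$V(m(t+1))-V(m(t))\ge\nu\sum_i\sum_{r\in i}m_r\big(\phi(q_i)-\phi(q_r)\big)-K(\nu/\eta)^2,$$

where the sum runs over paths with positive mass. Since $\phi$ is convex and $\phi'(q_r)=-x_r$, the double sum is at least $\Gamma(t)$. Adding over all updates, and using $\Gamma\le K$ at the bad ones, yields

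$$\frac1T\sum_{t<T}\Gamma(t)\le K\Big(\eta+\frac{\nu}{\eta^2}+\frac1{\nu T}\Big)\le K\nu^{1/3}.$$

By (8) and Jensen's inequality, there are $\nu_0,\beta>0$ such that, for $\nu\le\nu_0$, every solution of (10) satisfies

$$\sum_{t<T}\psi(m(t))\le-\beta T. \tag{11}$$

*Step 4: The stochastic system.* Fix $\nu\le\nu_0$. Start with $N$ transfers in progress and let $N\to\infty$. The numbers of arrivals and departures in $T$ periods are dominated by a Poisson variable that does not depend on $N$. With probability tending to 1, uniformly in the initial state, these numbers are at most $N^{2/3}$ and every binomial count of moving flows is within $N^{2/3}$ of its mean.

Take any sequence of such sample paths. Divide the flow counts by $N$ and the prices by $N^\alpha$. The scaled prices are bounded as in Step 1, so we may pass to a subsequence on which masses, path rates, prices and selected paths converge at each update. Static costs and the masses of persistent flows vanish in the limit.

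A path with zero limiting mass and positive limiting rate has zero limiting price. Deleting its rate therefore preserves (2). So the limit is a solution of (10). On paths with positive limiting mass, the rates converge throughout each period, by uniqueness of the optimum. Service on other paths can only reduce the backlog.

Let $N_i$ be the backlog of source $i$, and put

$$\Phi=\sum_i\frac{N_i^{1+\alpha}}{(1+\alpha)\lambda_i^{\alpha}}.$$

Rerouting does not change $\Phi$. Its instantaneous drift is $\sum_i(N_i/\lambda_i)^\alpha(\lambda_i-\Lambda_i)+o(N^\alpha)$. The exceptional sample paths contribute $o(N^\alpha)$ in expectation, by the Poisson bound. Hence (11) gives

$$\mathbb E[\Phi(T)-\Phi(0)]\le-\tfrac12\beta TN^\alpha$$

for all large $N$. By Foster's criterion, a bounded set of states is reached in finite expected time and recurs at bounded expected intervals. From that set, all transfers finish within one period, with no new arrivals, with probability bounded away from zero. This proves stability. □

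## VI. Conclusion

The duality theory of [20] describes the equilibria of price-based TCP/IP, but knowing the equilibrium does not make its stability tractable. With synchronous updates and α-fair congestion control, global stability is PSPACE-hard for persistent flows. Once file transfers share the network with those flows, stability of the backlog is undecidable. With sufficiently damped per-flow updates, every load strictly inside the multipath region is stable.

The negative results concern constructed directed networks, and they do not preclude useful criteria for particular topologies. Three questions remain. First, our controller is built from persistent flows, and we do not know whether undecidability holds when every flow is finite. Second, its arithmetic needs exact relations between arrival rates and capacities, so we do not know whether undecidability survives small perturbations of these parameters. Third, the value of $\nu_0$ from our proof depends on the number of paths. It would be useful to know whether damping that is polynomial in the size of the graph suffices.

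## Appendix

### Proof of Lemma 8

The *free process* of a queue is its initial backlog, plus its arrivals, minus its potential services. The backlog is the free process reflected at zero.

Consider the queues with negative drift. In one step, such a queue moves from $n_j$ to at most $\max\{n_j+\xi_j,\zeta_j\}$. Here $\zeta_j$ counts its arrivals, and $\xi_j$ is a difference of Poisson variables with mean at most $-1$. For a small constant $\omega>0$, the function $H=\sum_je^{\omega n_j}$ therefore satisfies

$$\mathbb E[H\text{ after one step}]\le(1-1/K)H+K.$$

From any bounded set of backlogs, all these queues are empty after one step with probability bounded away from zero. The geometric drift criterion [16, Ch. 15] shows that the time $\sigma'$ until they are all seen empty satisfies $\mathbb Ee^{\sigma'/K}\le KH(n)$. Both instructions have $\sigma\le\sigma'+2$, which proves the tail bound in part 1.

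Next, fix any constant multiple of $S$ as a time horizon. By the exponential maximal inequality for Poisson martingales, except with probability $K/S$, every free process stays within $S^{0.6}$ of $n_j+v_jt$ up to that horizon. Reflection adds at most the depth of the free process below zero. For a queue with drift 0, this depth is at most $S^{0.6}$. Together with the tail bound, this completes part 1.

For part 2, work on the same event. No queue with negative drift is empty before $\sigma_0-S^{0.6}$, and one has touched zero by $\sigma_0+S^{0.6}$. At the end of the step in which it first does so, it holds at most the arrivals since that moment. By the argument above, the further time until it is seen empty has an exponential tail. Hence $|\sigma-\sigma_0|\le KS^{0.6}$ except with probability $K/S$.

All coordinates of $n+tv$ are nonnegative for $t\le\sigma_0$. So reflection adds at most $KS^{0.6}$ up to time $\sigma$, and the bound on the backlogs follows. □
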